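# LIMITS OF SUPPORT-TUNED INERTIA FOR L1-REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best step-size τ and inertia β for the Inertial Iterative Soft-Thresholding Algorithm (I-ISTA) depend on the unknown support of the solution. Johnstone and Moulin suggested using the support of the current iterate instead. We study rules without memory or safeguards that set (τ, β) as an arbitrary function of the extreme eigenvalues μ ≤ ℓ of the current support's Gram matrix and the largest eigenvalue L of the full Gram matrix. Suppose that such a rule converges on every instance, and that it is locally faster than ISTA by an unbounded factor on supports with ℓ ≥ ℓ₀ > 0. We prove that τ/(1+β) must then equal one constant, smaller than 2/L, on all supports with μ < min{ℓ, ℓ₀}. Hence, as μ → 0 with ℓ bounded below, no convergent rule has a local rate better than 1 − 2√(μ/L). Every positive constant below 2 is attained. The lower bound comes from instances with attracting cycles. For the uncapped tuning formulas of Johnstone and Moulin, we give such a cycle in three variables, reached from the zero vector.

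**Index Terms**— Inertial forward-backward splitting, heavy ball method, lower bounds, switched systems, limit cycles.

## 1. INTRODUCTION

This paper concerns Problem ℓ₁-LS:

$$\min_x\Big\{\tfrac12\|y-Ax\|^2+\gamma\|x\|_1\Big\},\qquad \gamma>0. \tag{1}$$

Johnstone and Moulin [1] solve it with I-ISTA, which adds heavy ball inertia to iterative soft-thresholding (ISTA). Near a nondegenerate solution with support $E$, the method is linear. Its rate, and the parameters derived in [1], are determined by the extreme eigenvalues of $A_E^TA_E$ and the largest eigenvalue of $A^TA$.

Since $E$ is unknown, Section 6 of [1] proposes updating the eigenvalue estimates from the support of the current iterate. This seems to give the tuned rate without prior knowledge. It also suggests a further gain, because once the support has settled the largest eigenvalue of $A^TA$ plays no part in the dynamics.

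The proposal creates a feedback loop, however: the support selects the parameters, and the parameters affect the next support. We show that this loop can sustain an oscillation, and that avoiding it almost determines the form of the method.

### 1.1. Contributions in this Paper

Our lower bounds apply to the memoryless spectral tuning rules defined in Section 3.

- Theorem 1 turns an unstable product of $2\times2$ heavy ball matrices into an instance of Problem ℓ₁-LS with an attracting cycle. It requires overlapping spectral intervals and one underdamped matrix.
- Theorem 2 shows that a convergent, accelerating rule must satisfy $\tau=s(1+\beta)$, with a single $s<2/L$, on the supports described in the abstract. This gives a lower bound on its local rate.
- Theorem 3 shows that all rules of this form converge and that the bound is attained.

Thus, for ill-conditioned supports whose largest eigenvalue is bounded below, support tuning can improve on the local speed of the tuning in [1] by any factor below $\sqrt2$, and by no more. Section 7 shows that the formulas of [1], applied to the current support without a cap on β, fail on an open set of three-variable instances.

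### 1.2. Notation

We fix $L>0$. An *instance* is a triple $(A,y,\gamma)$ in which $A$ has no zero column and $A^TA$ has largest eigenvalue $L$. Write $f(x)\triangleq\frac12\|y-Ax\|^2$. The soft-thresholding operator $S_\nu(a)\triangleq\operatorname{sgn}(a)\max\{|a|-\nu,0\}$ acts element-wise.

The *type* of a nonempty index set $F$ is the pair $(\mu,\ell)$ formed by the smallest and largest eigenvalues of $A_F^TA_F$. The empty set is given the type of the full index set. Thus a type is a pair with $0\le\mu\le\ell\le L$ and $\ell>0$. As in [1], $\kappa'\triangleq L/\mu$.

A solution $x^*$ is *strictly complementary* if $|\nabla f(x^*)_i|<\gamma$ whenever $x_i^*=0$. The standard basis of $\mathbb R^2$ is $e_1,e_2$.

## 2. PREVIOUS ALGORITHMS

### 2.1. ISTA and I-ISTA

The iterations of I-ISTA are

$$x^{k+1}=S_{\tau_k\gamma}\big[x^k-\tau_k\nabla f(x^k)+\beta_k(x^k-x^{k-1})\big],\qquad x^{-1}=x^0. \tag{2}$$

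ISTA is the case $\beta_k=0$. If the limiting support has type $(\mu,\ell)$ with $\mu>0$, ISTA attains the local rate $(L-\mu)/(L+\mu)$ [2]. The tuning of [1, Eqs. (9)–(10)] is

$$\tau^*=\frac{2}{L+\mu},\qquad \beta^*=\Big(1-\sqrt{\tfrac{2}{\kappa'+1}}\Big)^2, \tag{3}$$

with local rate $\sqrt{\beta^*}$. In [1], $\beta^*$ is a maximum of two terms. The term shown is always the larger, because $(\sqrt{\ell/\mu}+1)^2\le2(\kappa'+1)$.

The convergence guarantee in [1] caps β below $1/3$, and its authors ask whether the cap can be removed. Their later analysis [3, Thm. 1] covers non-monotone inertia in (2) when the steps are nondecreasing and $\tau_kL+\beta_k+\beta_{k+1}\le2-\epsilon$. That condition excludes acceleration in the sense used below.

### 2.2. Methods that Use the Current Support

Oracle-ISTA [4] has no inertia. It tries the step $1/\ell$ and falls back to $1/L$ if a new index enters the support. The hard-thresholding method of [5] retunes its momentum when consecutive supports match. Both compare two supports, so neither belongs to the class studied here. We know of no earlier lower bound for this class.

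### 2.3. Cycles of the Heavy Ball Method

With fixed parameters, the heavy ball method [6] can cycle on smooth strongly convex functions [7], and such cycles rule out acceleration on that class [8]. These examples need a non-quadratic smooth term. For Problem ℓ₁-LS, fixed parameters that are stable on the quadratic term never produce a cycle (Theorem 3). Our cycles are caused by the tuning rule.

It is classical that switching between stable linear systems can be unstable [9]. Our task is to make the supports of a single convex problem generate the harmful switching sequence forever, from an open set of starting points.

## 3. SUPPORT-TUNED I-ISTA

A *rule* assigns to each type σ a pair $(\tau_\sigma,\beta_\sigma)\in(0,\infty)\times[0,1)$. It may depend on $L$, and it need not be continuous or monotone.

> **Algorithm 1** Support-tuned I-ISTA
>
> **Require:** an instance, a rule and a point $x^0$.
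>
> 1. Put $x^{-1}=x^0$.
> 2. For $k=0,1,\dots$, let σ be the type of $\operatorname{supp}(x^k)$ and compute $x^{k+1}$ from (2) with $(\tau_k,\beta_k)=(\tau_\sigma,\beta_\sigma)$.

Define the *step matrix*

$$M_\sigma(\lambda)\triangleq\begin{bmatrix}1+\beta_\sigma-\tau_\sigma\lambda&-\beta_\sigma\\1&0\end{bmatrix}.$$

For $\sigma=(\mu,\ell)$, the *local rate* $q(\mu,\ell)$ is the larger of the spectral radii of $M_\sigma(\mu)$ and $M_\sigma(\ell)$. As in [1], this is the spectral radius of the linear iteration that applies once the signs and a support of type σ have settled.

We call a rule *safe* if, on every instance, Algorithm 1 converges from a dense set of starting points. This is weaker than global convergence, so our lower bounds also hold for globally convergent rules.

Given $\ell_0\in(0,L]$, a rule *accelerates above* $\ell_0$ if

$$\sup_{\mu>0,\ \ell\ge\ell_0}\frac{1-q(\mu,\ell)}{\mu}=\infty. \tag{4}$$

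For the ISTA rate of Section 2.1, this ratio is at most $2/L$. So (4) asks only for an unbounded speed-up over ISTA, however slowly it grows.

## 4. FROM SWITCHED INSTABILITY TO ATTRACTING CYCLES

**Theorem 1.** *Fix a rule and types $\sigma_i=(\mu_i,\ell_i)$, $0\le i\le p$, not necessarily distinct. Suppose that some $\lambda_0$ lies in every open interval $(\mu_i,\ell_i)$, that $M_{\sigma_0}(\lambda_0)$ has non-real eigenvalues, and that $M_{\sigma_p}(\lambda_0)\cdots M_{\sigma_1}(\lambda_0)$ has spectral radius greater than 1.*

*Then there is an instance on which Algorithm 1 approaches a nonconstant periodic orbit from a nonempty open set of starting points. Its solution is unique, 1-sparse and strictly complementary. If every $\mu_i>0$, then $A$ is invertible.*

We first construct a stable scalar oscillation that is sustained by one impulse at its peak. The argument is modeled on the creation of sinks near a homoclinic tangency [10].

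**Lemma 1.** *Under the hypotheses of Theorem 1, there are $\lambda\in\bigcap_i(\mu_i,\ell_i)$, an integer $N\ge4$, an $N$-periodic sequence of types from the given list, with parameters $(\tau_k,\beta_k)$, and an $N$-periodic real sequence $u^k$ with the following properties. Here $a_k\triangleq1+\beta_k-\tau_k\lambda$, and congruences are modulo $N$.*

*(a) $u^{k+1}=a_ku^k-\beta_ku^{k-1}-\mathbf 1_{\{k+1\equiv0\}}$.*

*(b) $u^0>0$, and $u^0>u^k$ for all $k\not\equiv0$.*

*(c) The product of the step matrices over one period has spectral radius less than 1.*

*Proof.* Write $M=M_{\sigma_0}(\lambda)$ and $W=M_{\sigma_p}(\lambda)\cdots M_{\sigma_1}(\lambda)$. Note that $\det W\in[0,1)$ does not depend on λ. After repeating the list $\sigma_1,\dots,\sigma_p$ twice if necessary, the following holds for all λ near $\lambda_0$. The matrix $W$ has real eigenvalues $\rho>1$ and $\rho'\in[0,1)$, and $M$ has eigenvalues $re^{\pm i\theta}$ with $0<r<1$ and $0<\theta<\pi$. Let $w$ be an eigenvector of $W$ for ρ.

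*Choice of λ.* Let $c^T$ be one of the polynomial row vectors

$$e_1^T(M^j-M^i)\quad(0\le i<j),\qquad e_2^TM^i\quad(i\ge0). \tag{5}$$

We claim that $c^Tw=0$ for only finitely many λ. In a product of $d$ step matrices, the $(1,1)$ entry has degree exactly $d$ in λ, the $(2,1)$ entry has degree exactly $d-1$, and the other entries have degree less than $d$. Hence $c^TWe_1$ is a nonzero polynomial, and $\operatorname{tr}W$ has degree $p$.

If $\det W=0$, then $We_1$ is a multiple of $w$, and the claim follows.

Suppose that $\det W\ne0$ and that the claim fails. Put $v=(c_2,-c_1)^T$. The polynomial $c^TWv$ vanishes wherever $c^Tw=0$, so it vanishes identically. Thus $v$ is an eigenvector of $W$ over the field $\mathbb R(\lambda)$. Both eigenvalues of $W$ are then rational functions. They are roots of a monic polynomial over $\mathbb R[\lambda]$, so they are polynomials. Their product is a nonzero constant, so both are constant. This contradicts $\deg\operatorname{tr}W=p$ and proves the claim.

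The angle θ is strictly monotone in λ. Excluding countably many values, we fix λ so that $\theta/\pi$ is irrational and $c^Tw\ne0$ for every vector in (5) and every cyclic shift of the product $W$.

*A reference sequence.* Run the scalar recursion with the $p$-periodic parameters of $W$, taking the state at time $ip$ to be $\rho^iw$ for every $i\in\mathbb Z$. This solution is nonzero and tends to 0 backward in time. Consider the earliest nonpositive time at which its modulus is maximal among nonpositive times. Relabel that time as 0, and shift $W$ and $w$ accordingly. We obtain $(U^k)_{k\le0}$ with $(U^0,U^{-1})^T=w$ and $|U^k|<|U^0|$ for $k<0$.

For $k\ge0$, continue by $(U^k,U^{k-1})^T=M^kw$. Then $U^k\to0$ as $|k|\to\infty$, and $|U^k|$ is maximal at some $k_*\ge0$. Scale $w$ so that $U^{k_*}=1$. By the choice of λ, there is $g\in(0,1]$ such that

$$U^k\le1-g\quad(k\ne k_*),\qquad U^{k_*-1}\ne0. \tag{6}$$

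In particular, $\delta\triangleq-M^{-k_*}e_1$ is not parallel to $w$.

*Closing the orbit.* Let $\phi^TW=\rho\phi^T$ and $\phi^Tw=1$. Write $M=rR(\theta)$, where $R(\cdot)$ is a fixed conjugate of the group of plane rotations. Since $R(\pi)=-I$, there is ψ with $\phi^TR(\psi)w=0$. Then $\alpha\triangleq\phi^TR(\psi)\delta\ne0$. Adding π to ψ if necessary, we have $\alpha>0$.

Fix $K>1$. Let $n\to\infty$ along a sequence with $n\theta\to\psi$ modulo $2\pi$, and let $m$ be the least integer with $\rho^mr^n\ge K$. Then $m\to\infty$. Along a subsequence, $\rho^mr^n\to K'\in[K,\rho K]$, and

$$P\triangleq W^mM^n\longrightarrow K'w\phi^TR(\psi).$$

The limit has square zero. Therefore the spectral radius of $P$ tends to 0, and

$$Y\triangleq(I-P)^{-1}P\delta\longrightarrow K'\alpha w.$$

Take the period $N=n+mp$, consisting of $n$ steps of $M$ followed by the steps of $W^m$. Define the states $X_k=(u^k,u^{k-1})^T$ by

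$$X_k=M^kY\quad(0\le k<k_*),\qquad X_k=M^k(Y+\delta)\quad(k_*\le k\le n),$$

and continue with the steps of $W^m$. Since $P(Y+\delta)=Y$, this gives a periodic solution with the impulse $-e_1$ at time $k_*$.

For $0\le k\le n$, we have, uniformly in $k$,

$$|u^k-K'\alpha U^k|\le C+o(1),\qquad C\triangleq\sup_{j\ge0}\|M^j\|.$$

For the remaining times, use $X_n\to0$ and $\phi^TY=\rho^m\phi^TX_n$ in the identity

$$W^iX_n=\rho^{i-m}(\phi^TY)w+(\rho')^i(I-w\phi^T)X_n,\qquad 0\le i<m.$$

It gives $u^k=K'\alpha U^{k-N}+o(1)$ uniformly for $n\le k<N$.

The numbers $C,\alpha,g$ do not depend on $K$. Take $K\alpha g>2C+1$, and then take $n$ large. By (6), $u^{k_*}$ is positive and is the strict maximum over a period. Relabeling $k_*$ as 0 proves the lemma. ∎

*Proof of Theorem 1.* One coordinate will carry the oscillation of Lemma 1. It changes sign at its peak, so the ℓ₁ term supplies the impulse. The peak also launches a small pulse along a chain of other coordinates, and the position of the pulse determines the type of the support.

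In this proof, $(\mu_k,\ell_k)$ denotes the type at time $k$ in Lemma 1.

*Step 1: the matrix.* Partition the coordinates into groups $G_{-1},G_0,\dots,G_N$ and one extra coordinate. Take $|G_0|=1$ and $|G_j|=3$ for $1\le j\le N$. The size of $G_{-1}$ will be chosen last. Let $\omega_j=\sqrt{|G_j|}$, and let $J$ be the matrix with orthonormal columns $\mathbf 1_{G_j}/\omega_j$.

Define a symmetric block-diagonal matrix $D$ as follows. It equals $\lambda I$ on $G_{-1}$ and $G_0$, and $L$ on the extra coordinate. On $G_j$, $j\ge1$, it has eigenvalue λ on the constant vector and eigenvalues $\mu_j,\ell_j$ on the orthogonal complement. Let $B$ be the adjacency matrix of the path $-1,0,1,\dots,N$, and put

$$H\triangleq D-\epsilon JBJ^T.$$

Then $HJ=J(\lambda I-\epsilon B)$, and $H=D$ on the orthogonal complement of the range of $J$. Since $\|B\|\le2$, for small $\epsilon>0$ the extreme eigenvalues of $H$ are exactly $\min_j\mu_j$ and $L$. Set $A=H^{1/2}$.

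On $G_0\cup G_j$, the Gram matrix has eigenvalues $\mu_j,\ell_j,\lambda,\lambda$ if $j\ge2$, and $\mu_1,\ell_1,\lambda\pm\epsilon$ if $j=1$. So this set has type exactly $(\mu_j,\ell_j)$.

The range of $J$ lies in the range of $H$. For any vector $b=(b_{-1},\dots,b_N)$, we may therefore choose $y$ with $A^Ty=Jb$. For iterates $x^k=Jv^k$, iteration (2) becomes

$$v_j^{k+1}=S_{\tau_k\gamma\omega_j}\Big[a_kv_j^k-\beta_kv_j^{k-1}+\tau_k\big(\epsilon v_{j-1}^k+\epsilon v_{j+1}^k+b_j\big)\Big], \tag{7}$$

where missing neighbors are zero.

*Step 2: the cycle.* By (b), we can choose $Z>0$ with $u^k<Z<u^0$ for $k\not\equiv0$. Add $\tau_1\epsilon^3\mathbf 1_{\{k\equiv1\}}$ to the right side of (a). By (c), the new recursion has an $N$-periodic solution $\tilde u^k=u^k+O(\epsilon^3)$. Put $z^k=\tilde u^k-Z$. For small ε, we have $z^0>0$ and $z^k<0$ for $k\not\equiv0$. Define

$$v_{-1}^k=0,\qquad v_0^k=z^k,\qquad v_j^k=\epsilon^{2j}\mathbf 1_{\{k\equiv j\}}\quad(1\le j\le N).$$

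For $1\le j\le N$, let $h_j\triangleq\epsilon v_{j-1}^{j-1}-\epsilon^{2j}/\tau_{j-1}$, which is positive for small ε. Choose the data

$$\gamma=\frac1{2\tau_{N-1}},\qquad b_{-1}=0,\qquad b_0=-\lambda Z-\gamma,\qquad b_j=\sqrt3\gamma-h_j.$$

We verify (7). For $j=-1$, the argument is $O(\epsilon)$, so the output is zero. For $j=0$, the argument is

$$z^{k+1}+\mathbf 1_{\{k+1\equiv0\}}-\tau_k\gamma=z^{k+1}+\tau_k\gamma\operatorname{sgn}(z^{k+1}),$$

so the output is $z^{k+1}$.

For $j\ge1$, write the argument as $\sqrt3\tau_k\gamma+T_j^k$. If $k\equiv j-1$, the definition of $h_j$ gives $T_j^k=\epsilon^{2j}$, as required. At every other time,

$$T_1^k=-\tau_k\epsilon(z^0-z^k)+O(\epsilon^2),\qquad T_j^k=-\tau_k\epsilon^{2j-1}+O(\epsilon^{2j})\quad(j\ge2). \tag{8}$$

These numbers are negative and small, so the output is zero.

The support at time $k\equiv j$, $1\le j\le N$, is $G_0\cup G_j$. The rule therefore selects exactly the parameters that we assumed. We have a nonconstant periodic orbit of Algorithm 1, along which no thresholding argument equals $\pm\tau_k\gamma$.

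*Step 3: attraction.* Let $\Pi_k$ be the projection onto the support of the cycle at time $k$. Consider a sufficiently close state whose current iterate has that support. It uses the same parameters, and its next iterate has the same signs as the cycle. Its deviation satisfies

$$\Delta^{k+1}=\Pi_{k+1}\big[((1+\beta_k)I-\tau_kH)\Delta^k-\beta_k\Delta^{k-1}\big]. \tag{9}$$

All the projections vanish on $G_{-1}$ and on the extra coordinate. These coordinates, and the size of $G_{-1}$, thus have no effect on the stability of (9).

If we replace $H$ by $D$, then (9) decouples into groups. The $G_0$ component decays exponentially by (c). Every other component is zero at two consecutive times, and so remains zero afterwards. By continuity of the spectral radius, (9) is exponentially stable for small ε. Hence small deviations keep the same signs forever and tend to zero.

*Step 4: starting from rest.* A fully supported starting point uses the step $\bar\tau$ assigned to the type $(\min_j\mu_j,L)$. This step does not depend on ε or $|G_{-1}|$. Label the initial time as 1, and consider $\bar x=J\bar v$, where

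$$\bar v_0=z^1,\qquad \bar v_1=(h_2+\epsilon^4/\bar\tau)/\epsilon=\epsilon^2+O(\epsilon^3),\qquad \bar v_j=0\quad(j\ge2).$$

Apply one step from rest with step-size $\bar\tau$. The new value of $v_2$ is exactly $\epsilon^4$. For the other $j\ge1$, (8) holds with $k=1$ and step $\bar\tau$, so the new values are zero.

The argument for $j=0$ is affine in $\bar v_{-1}$ with slope $\bar\tau\epsilon\ne0$. Choose $\bar v_{-1}$ so that the new value of $v_0$ is $z^2$. With ε now fixed, take $|G_{-1}|$ so large that the argument for $j=-1$ lies strictly inside its threshold in this step and the next. This is possible because $\bar v_{-1}$ does not depend on $\omega_{-1}$.

We have reached the point of the cycle at time 2. The next step differs from that of the cycle only in the inertia terms of $v_{-1}$ and $v_1$. The first has just been handled, and the second is $O(\epsilon^2)$ and is covered by (8). So we also reach the point at time 3, and then remain on the cycle.

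All inequalities used are strict. By Step 3, Algorithm 1 therefore approaches the cycle from every fully supported point sufficiently near $\bar x$. These points form a nonempty open set. (An auxiliary coordinate is also used to start a heavy ball example from rest in [11].)

*Step 5: the solution.* Let $x^*$ equal $-Z$ on $G_0$ and zero elsewhere. Its gradient lies in the range of $J$. The entries of $J^T\nabla f(x^*)$, for $j=-1,0,1$ and $j\ge2$ respectively, are

$$\epsilon Z,\qquad \gamma,\qquad -\sqrt3\gamma+h_1+\epsilon Z,\qquad -\sqrt3\gamma+h_j.$$

For small ε, each entry with $j\ne0$ has modulus less than $\gamma\omega_j$. So $x^*$ is a strictly complementary solution. All solutions of (1) have the same gradient, so all are supported on $G_0$. Since $\lambda>0$, the solution is unique. ∎

## 5. THE BEST RATE OF A SAFE RULE

For $0<s<2/L$ and a type with $\mu>0$, define

$$\zeta\triangleq\max\{|1-s\mu|,|1-s\ell|\}<1,\qquad q_s(\mu,\ell)\triangleq\frac{\zeta}{1+\sqrt{1-\zeta^2}}.$$

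**Theorem 2.** *Suppose that a rule is safe and accelerates above $\ell_0$. Then there is $s\in(0,2/L)$ such that*

$$\tau_\sigma=s(1+\beta_\sigma)\quad\text{for every type }\sigma=(\mu,\ell)\text{ with }\mu<\min\{\ell,\ell_0\}. \tag{10}$$

*For these types, $q(\mu,\ell)\ge q_s(\mu,\ell)$ whenever $\mu>0$. If also $\kappa'\ge2$, then*

$$q(\mu,\ell)>\frac{\sqrt{\kappa'-1}-1}{\sqrt{\kappa'-1}+1}. \tag{11}$$

*Proof.* Choose types $(\mu_n,\ell_n)$ with $\ell_n\ge\ell_0$, parameters $(\tau_n,\beta_n)$ and rates $q_n<1$, such that $(1-q_n)/\mu_n\to\infty$. Then $\mu_n\to0$.

The eigenvalues of the step matrix at $\mu_n$ satisfy $(1-z_1)(1-z_2)=\tau_n\mu_n$. Both have modulus at most $q_n$, and one has modulus at most $\sqrt{\beta_n}$. Hence $\tau_n\mu_n\ge(1-q_n)(1-\sqrt{\beta_n})$, which gives

$$1-\beta_n=o(\tau_n). \tag{12}$$

Stability at $\ell_n$ gives $\tau_n\ell_n<2(1+\beta_n)$. Thus $\tau_n$ is bounded and $\beta_n\to1$. Passing to a subsequence, let $\tau_n/(1+\beta_n)\to s\in[0,2/\ell_0]$.

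*Constancy of the ratio.* Take a type $(\mu',\ell')$ with $\mu'<\min\{\ell',\ell_0\}$ and parameters $(\tau',\beta')$. Suppose that $s'\triangleq\tau'/(1+\beta')\ne s$. We will contradict safety using Theorem 1.

Let $\lambda\in(\mu',\min\{\ell',\ell_0\})$. Then $\lambda\in(\mu_n,\ell_n)$ for large $n$. Denote the two step matrices at λ by $M'$ and $M_n$, and put $a'=(1+\beta')(1-s'\lambda)$.

If a matrix $M$ of step form has non-real eigenvalues $re^{\pm i\theta}$, then for some phase ψ,

$$\operatorname{tr}(M'M^j)=r^j\Lambda\cos(j\theta-\psi),\qquad \Lambda^2=g^2+\Big(\frac{a'-g\cos\theta}{\sin\theta}\Big)^2,\qquad g\triangleq\frac{r^2+\beta'}{r}. \tag{13}$$

Indeed, the traces obey the characteristic recurrence of $M$, with initial values $a'$ and $2ra'\cos\theta-r^2-\beta'$. So they equal

$$r^j\Big[a'\cos j\theta+\frac{a'\cos\theta-g}{\sin\theta}\sin j\theta\Big],$$

which is (13). Also $0\le\det(M'M_n^j)\le\beta'$. Therefore $M'M_n^j$ has spectral radius greater than 1 as soon as

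$$|\operatorname{tr}(M'M_n^j)|>1+\beta'. \tag{14}$$

Suppose first that $s>0$. Then $M_n$ tends to a matrix with $r=1$ and $\cos\theta=1-s\lambda\in(-1,1)$. Choose λ so that $\theta/\pi$ is irrational. For the limiting matrix,

$$\Lambda^2=(1+\beta')^2\Big[1+\frac{(s-s')^2\lambda^2}{\sin^2\theta}\Big]>(1+\beta')^2.$$

Thus some fixed $j$ satisfies (14) in the limit, and hence for all large $n$. The eigenvalues of $M_n$ are also non-real for large $n$.

Suppose next that $s=0$, so that $\tau_n\to0$. Put $r_n=\sqrt{\beta_n}$. By (12), we eventually have $(1-r_n)^2<\tau_n\lambda<(1+r_n)^2$, so $M_n$ has non-real eigenvalues $r_ne^{\pm i\theta_n}$. The identity

$$2r_n(1-\cos\theta_n)=\tau_n\lambda-(1-r_n)^2$$

gives $\theta_n^2\sim\tau_n\lambda$, and so $1-r_n=o(\theta_n^2)$. In (13), $a'-g_n\cos\theta_n\to-\tau'\lambda\ne0$, so $\Lambda_n\to\infty$. Choose $0\le j_n\le\pi/\theta_n+1$ with $j_n\theta_n$ within $\theta_n$ of $\psi_n$ modulo π. Then $r_n^{j_n}\to1$ and $|\cos(j_n\theta_n-\psi_n)|\to1$, so (14) holds for large $n$.

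In both cases Theorem 1 contradicts safety. Hence $s'=s$. This proves (10), and also shows that $s>0$.

*The bound $s<2/L$.* Suppose that $s\ge2/L$. Choose $0<\mu<\min\{\ell_0,2/s\}$ and an instance with $A^TA=\operatorname{diag}(\mu,L)$ and solution $(1,1)$. While the support is full, the parameters are constant and satisfy (10). Since $s\mu<2$, the first coordinate stays positive if it starts near 1.

If $s=2/L$, the step matrix of the second coordinate has eigenvalues $-1$ and $-\beta$. A small nonzero initial error stays small. It does not converge, because the initial error state is a multiple of $(1,1)^T$, which is not an eigenvector for $-\beta$.

If $s>2/L$, put $a=\tau L-1-\beta>1+\beta$. For a constant $C$,

$$|x_2^{k+1}|\ge a|x_2^k|-\beta|x_2^{k-1}|-C.$$

By induction, $|x_2^k|$ increases to infinity whenever $|x_2^0|$ is large enough.

Either case gives non-convergence on an open set, contradicting safety.

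*The rate.* Take a type as in (10) with $\mu>0$. Then $\zeta>0$, so $q=q(\mu,\ell)>0$, and we may assume $q<1$. Up to a sign, the roots of $z^2-(1+\beta)\zeta z+\beta$ are the eigenvalues of the step matrix at μ or at ℓ. So $\beta\le q^2$, and this polynomial is nonnegative at $z=q$. Consequently

$$\zeta\le\frac{q^2+\beta}{q(1+\beta)}\le\frac{2q}{1+q^2},$$

which is equivalent to $q\ge q_s$. Finally, $\zeta>1-2/\kappa'$, and substituting this value into the increasing function $\zeta/(1+\sqrt{1-\zeta^2})$ gives (11). ∎

We now show that the relation forced by Theorem 2 is sufficient. Without thresholding, $\tau_k=s(1+\beta_k)$ is the form of the classical semi-iterative methods [12]. The energy used below is related to the two-step energies of symmetric neural networks [13] and of the heavy ball method on quadratics [14]. The passage from summable increments to convergence follows [15].

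**Theorem 3.** *Let $0<s<2/L$. If $0\le\beta_k\le\bar\beta<1$ and $\tau_k=s(1+\beta_k)$ for all $k$, then (2) converges to a solution from every starting point. In particular, this holds for every rule with $\tau_\sigma=s(1+\beta_\sigma)$ on all types.*

*If such a rule takes $\beta_\sigma=q_s(\sigma)^2$ whenever $\mu>0$, its local rate on these types is $q_s$. If the limit $x^*$ is strictly complementary and its support has type σ with $\mu>0$, then $\limsup_k\|x^k-x^*\|^{1/k}\le q_s(\sigma)$.*

*Proof.* Put $d^k=x^k-x^{k-1}$, $w^k=d^{k+1}+d^k$ and $\eta_k=(1-\beta_k)/(1+\beta_k)$. Dividing the optimality condition of the thresholding step by $\tau_k$ gives

$$\frac{d^{k+1}-d^k+\eta_kw^k}{2s}+\nabla f(x^k)+g^{k+1}=0,\qquad g^{k+1}\in\gamma\,\partial\|x^{k+1}\|_1. \tag{15}$$

Define

$$V_k\triangleq\frac{\|d^k\|^2}{2s}+\langle Ax^k-y,Ax^{k-1}-y\rangle+\gamma\|x^k\|_1+\gamma\|x^{k-1}\|_1.$$

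The inner product is at least $-\|Ad^k\|^2/4$, so $V_k\ge0$. Pair (15) with $w^k=x^{k+1}-x^{k-1}$, and use $\langle g^{k+1},w^k\rangle\ge\gamma\|x^{k+1}\|_1-\gamma\|x^{k-1}\|_1$. This gives

$$V_{k+1}\le V_k-\frac{\eta_k}{2s}\|w^k\|^2.$$

Hence $\sum_k\|w^k\|^2<\infty$. Subtracting consecutive copies of (15) yields

$$g^{k+1}-g^k=-\Big(\frac2sI-A^TA\Big)d^{k+1}+O(\|w^k\|+\|w^{k-1}\|).$$

Since $\langle g^{k+1}-g^k,d^{k+1}\rangle\ge0$ and $2/s>L$, we obtain $\sum_k\|d^k\|^2<\infty$. By (15), every cluster point is then a solution.

Let $x^*$ be any solution and put $\varphi_k=\frac12\|x^k-x^*\|^2$. Monotonicity of the subdifferential gives

$$\langle\nabla f(x^k)+g^{k+1},x^{k+1}-x^*\rangle\ge\langle A(x^k-x^*),A(x^{k+1}-x^*)\rangle\ge-\tfrac L4\|d^{k+1}\|^2.$$

Substituting $\tau_k(\nabla f(x^k)+g^{k+1})=\beta_kd^k-d^{k+1}$ and expanding, we find a constant $C$ with

$$\varphi_{k+1}-\varphi_k\le\beta_k(\varphi_k-\varphi_{k-1})+C(\|d^k\|^2+\|d^{k+1}\|^2).$$

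As $\beta_k\le\bar\beta<1$, the positive parts of $\varphi_{k+1}-\varphi_k$ are summable. So $\varphi_k$ converges and the iterates are bounded. Taking $x^*$ to be a cluster point shows that $x^k\to x^*$. An instance has finitely many supports, so a suitable $\bar\beta$ exists for every rule.

If $\beta=q_s^2$, then $|1+\beta-\tau\lambda|\le(1+\beta)\zeta=2\sqrt\beta$ for $\lambda\in[\mu,\ell]$. All these step matrices therefore have spectral radius $q_s$.

Finally, the thresholding argument equals $x^*-\tau_k\nabla f(x^*)+o(1)$, and $\tau_k\ge s$. Under strict complementarity, the signs of $x^k$ thus eventually equal those of $x^*$. From then on the parameters are constant and the error recursion is linear, which gives the last claim. ∎

**Corollary 1.** *For every $\ell_0\in(0,L]$, every safe rule satisfies*

$$\limsup_{\mu\to0}\ \sup_{\ell\ge\ell_0}\ (1-q(\mu,\ell))\sqrt{L/\mu}<2.$$

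*For every $c\in(0,2)$, some globally convergent rule has $(1-q(\mu,\ell))\sqrt{L/\mu}\to c$ as $\mu\to0$, uniformly in ℓ.*

*Proof.* If (4) fails, the upper limit is at most 0. Otherwise, apply Theorem 2. For small μ we have $\zeta=1-s\mu$ for all ℓ, and so $1-q_s=\sqrt{2s\mu}+O(\mu)$. The upper limit is thus at most $\sqrt{2sL}<2$. For the second claim, take $s=c^2/(2L)$ in Theorem 3. ∎

### Remarks on Theorems 2 and 3

The tuning (3) corresponds to $c=\sqrt2$. Polyak's tuning for the support alone [6] would give $c=2\sqrt{L/\ell}$. By Corollary 1, a safe rule cannot gain this extra factor $\sqrt{L/\ell}$ at any fixed ℓ, even though it is told ℓ exactly.

Consider rules that satisfy (4) with $\ell_0=L$ and are continuous at the types with $\mu=\ell$. For these, the two theorems give a complete classification: the rule is safe if and only if $\tau/(1+\beta)$ is a constant less than $2/L$.

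With constant parameters, Theorem 3 gives convergence for all $\beta\in[0,1)$ and $0<\tau<2(1+\beta)/L$. So the cap $\beta<1/3$ of [1] is unnecessary for Problem ℓ₁-LS, and (3) converges when its parameters are frozen at any $\mu>0$.

The lower bound does not cover rules that use past supports, the iteration count or a descent test. It is not claimed uniformly as $\ell_0\to0$. The dimension of the instances in Theorem 1 depends on the rule.

## 6. PRACTICAL CONSIDERATIONS

Theorem 2 shows that the following rules are unsafe, however they are defined at $\mu=0$.

- **The tuning (3).** It accelerates, but $\tau^*/(1+\beta^*)$ varies with μ.
- **Polyak's tuning on the current support.** It accelerates, but $\tau/(1+\beta)=2/(\ell+\mu)$. Replacing ℓ by $L$ does not repair it.
- **Every accelerating rule with a constant step-size, however small.** By (10), its inertia would be constant along the accelerating sequence, whereas $\beta_n<1$ and $\beta_n\to1$.

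The last item separates heavy ball inertia from inertia of the FISTA kind. When the gradient is evaluated at the extrapolated point, the step $1/L$ gives convergence for every inertia sequence in $[0,\bar\beta]$ with $\bar\beta<1$ [3, Cor. 1].

The rule of thumb in [1, Sec. 6] fixes $\tau=2/L$ and picks β according to the conditioning of the support. It can also fail if it is reapplied at each iteration. Suppose that it uses $\beta=0.95$ for the type $(10^{-4}L,L)$ and $\beta=0.5$ for the type $(0.8L,L)$. At $\lambda=0.8625L$, the $(1,1)$ entries of the two step matrices are $0.225$ and $-0.225$. The first matrix has non-real eigenvalues. The product has trace $-1.500625$ and determinant $0.475$, so it has an eigenvalue below $-1$, and Theorem 1 applies.

Theorem 3 provides a repair. Fix $s$ slightly below $2/L$, choose $\beta_k\in[0,\bar\beta]$ by any means, and set $\tau_k=s(1+\beta_k)$. Errors in the eigenvalue estimates then affect only the speed.

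## 7. AN EXAMPLE IN THREE VARIABLES

The failure of (3) needs neither high dimension nor a special starting point. In this section, $L$ is the largest eigenvalue of $A^TA$ for the instance at hand.

**Theorem 4.** *Let $\gamma=1$. There is a nonempty open set of pairs $(A,y)$, with $A\in\mathbb R^{3\times3}$ invertible, on which Algorithm 1 with the rule (3) and $x^0=0$ approaches a cycle of period four.*

*Proof.* The iteration depends only on $H=A^TA$ and $b=A^Ty$. We first run it on the limiting data

$$H_0=\begin{bmatrix}4/5&-2/5&0\\-2/5&1/5&0\\0&0&1/7\end{bmatrix},\qquad b_0=\begin{bmatrix}21/5\\-8/5\\8/7\end{bmatrix},$$

extending (3) continuously to $\mu=0$. Here $L=1$. The full and empty supports give $(\tau,\beta)=(2,1)$, and the support $\{1,3\}$ gives $(7/4,1/4)$. The first iterate is $x^1=(6.4,-1.2,2/7)$.

We claim that, for $j\ge1$ and $\chi_j=(-1)^{j+1}$,

$$x^{2j-1}=(4+\chi_jQ_j,\ -\chi_jR_j,\ 1+\xi_{2j-1}),\qquad x^{2j}=(4+\chi_jP_j,\ 0,\ 1+\xi_{2j}),$$

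with $R_j>0$ and with positive first and third coordinates. As long as this pattern holds, (2) gives

$$Q_{j+1}=\tfrac3{20}P_j+\tfrac14Q_j,\qquad R_{j+1}=\tfrac7{10}P_j+\tfrac14R_j-\tfrac74,\qquad P_j=P_{j-1}+\tfrac25Q_j-\tfrac45R_j, \tag{16}$$

where $P_0=4$, $Q_1=2.4$ and $R_1=1.2$. The argument that produces $x_2^{2j}$ has modulus $2|P_j-P_{j-1}|$, and its threshold is 2.

Eliminating $Q_j$ and $R_j$ gives

$$P_{j+1}-2.8=\tfrac34(P_j-2.8)-\tfrac14(P_{j-1}-2.8).$$

The values $P_0,\dots,P_5$ are exactly $4,\ 4,\ 3.4,\ 2.95,\ 2.7625,\ 2.734375$. By induction, $|P_j-2.8|<0.07$ for $j\ge4$. Hence $|P_j-P_{j-1}|\le0.6$, $R_j\ge0.14$ and $0<Q_j\le2.4$ for all $j\ge1$. The first coordinate is therefore at least $0.6$.

For the third coordinate, $\xi_1,\dots,\xi_4$ are $-\frac57,-\frac{11}{49},-\frac9{196},\frac{50}{343}$. The product of its two step matrices has trace $\frac{13}{28}$ and determinant $\frac14$, so

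$$\xi_{k+4}=\tfrac{13}{28}\xi_{k+2}-\tfrac14\xi_k\qquad(k\ge1).$$

Thus $|\xi_k|\le5/7$ and $\xi_k\to0$.

These bounds prove the claimed pattern by induction, with a uniform margin at every threshold. The iterates approach the cycle

$$(4.56,-0.28,1)\to(6.8,0,1)\to(3.44,0.28,1)\to(1.2,0,1).$$

The linear part of (16) has characteristic polynomial $(z-\frac14)(z^2-\frac34z+\frac14)$. Together with the recursion for $\xi_k$, this shows that the cycle is exponentially stable.

For each fixed support, the parameters (3) depend continuously on $H$. For $(H,b)$ near $(H_0,b_0)$ with $H$ positive definite, the affine four-step map associated with this sign pattern is therefore still a contraction in a suitable norm. Its fixed point gives a nearby cycle with the same signs. By continuity over finitely many steps and the uniform margins, the orbit from zero enters the neighborhood on which this contraction applies. The pairs $(A,y)$ that produce such $(H,b)$ form a nonempty open set. ∎
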